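\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dx}{\Delta x}
\newcommand{\dy}{\Delta y}
\newcommand{\dz}{\Delta z}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\sbar}{\bar\sigma}
\newcommand{\rhat}{\hat\rho}
\newcommand{\amin}{\alpha_{\min}}
\newcommand{\setE}{\mathcal{E}}
\newcommand{\proj}{\operatorname{proj}}

\title{Projected-Search Interior Methods\\ with Nearly Dimension-Free Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
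\maketitle

\begin{abstract}
\noindent
A conventional interior method keeps its variables positive by shortening the
whole Newton step. A projected-search interior method truncates only the
components that come too close to a bound. This paper shows that the
difference changes the order of the worst-case complexity.

For a strictly convex quadratic subject to bounds, a short-step primal-dual
method with projection converges from every interior starting point in a
number of iterations that is linear in the condition number $\kappa$ of the
Hessian, up to logarithmic factors. The dimension $n$ enters only through
these logarithms. The Newton direction is not modified, and no proximity to
the central path is required. The bound holds with high probability when the
fraction-to-the-boundary parameter is random. With a fixed parameter it holds
deterministically, with $\kappa^2$ in place of $\kappa$.

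No such bound holds without projection. There are problems on which
conventional path-following methods need $n^{1/2-O(1/\sqrt\kappa)}$
iterations to reduce the duality gap by a constant factor from a point on the
central path, whereas the projected method needs $O(\kappa\log n)$. From a
dual-infeasible start the two counts can be $2^{n/2-1}$ and $O(n)$. A nearly
dimension-free bound is also established for nonconvex objectives, using a
quasi-Wolfe search and a reset of the multipliers.
\end{abstract}

\section{Introduction}

This paper studies the number of iterations that an interior method needs to
solve the problem
\begin{equation}
 \mathop{\rm minimize}_{x\in\R^n}\;\; f(x)\quad\text{subject to}\quad
 x\in\Omega=\{x:\ell\le x\le u\}, \tag{BC}\label{BC}
\end{equation}
where $\ell<u$ and some, but not all, of the bounds may be infinite. After
computing a Newton direction, a primal-dual interior method must keep the
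slacks and multipliers positive. The usual device is to shorten the step until
none of them loses more than a fraction $\sigma$ of its value. A single
variable can then hold back all the others.

Ferry, Gill, Wong and Zhang~\cite{FGWZ} propose to project the step onto the
box defined by the same fraction $\sigma$. In their experiments the number of
iterations falls from 82 to 8 on the problem \texttt{OBSTCLBU}, and from 439
to 14 on \texttt{NCVXBQP1}. Gill and Zhang~\cite{GZ} extend the approach to
nonlinear constraints. A similar projection was used earlier by
Heinkenschloss, Ulbrich and Ulbrich~\cite{HUU} and Ulbrich and
Ulbrich~\cite{UU} to obtain local superlinear convergence of affine-scaling
methods. These analyses are asymptotic or local, and they leave open whether
projection can reduce the order of the number of Newton systems that must be
solved. The difficulty is that a truncated step no longer satisfies the linear
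part of the Newton equations, and the error may be as large as the step itself.

For a convex quadratic $f$, the classical bound is
$O(\sqrt n\log(1/\epsilon))$ iterations from a feasible, well-centered point
(see Kojima, Mizuno and Yoshise~\cite{KMY} and Monteiro and Adler~\cite{MA}).
Vladu~\cite{Vla} reduces the exponent to $1/3$ for nonnegativity constraints
when the Hessian is an M-matrix. Liu, Sidford and Tu~\cite{LST} obtain a
polylogarithmic bound for M-matrix scaling, and point out that their argument
does not extend to quadratic programs. For a general positive-definite matrix
with condition number $\kappa$, the non-interior method of Burke and
Xu~\cite{BX} has a bound of order $n\kappa$ times a logarithm. The warm-start
bounds of Y{\i}ld{\i}r{\i}m and Wright~\cite{YW} for linear programs depend on
returning to a neighborhood of the central path.

Lower bounds for linear programs are given by Todd and Ye~\cite{TY}, Deza,
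Nematollahi and Terlaky~\cite{DNT}, and Allamigeon et al.~\cite{ABGJ}.
Dunagan, Spielman and Teng~\cite{DST} observe that the programs behind the
$\Omega(n^{1/3})$ bound of~\cite{TY} are very ill-conditioned, and ask whether
this is necessary. One of our results concerns the counterpart of their
question for (\ref{BC}), with conditioning measured by the Hessian.

\subsection{Contributions and organization of the paper}

There are three contributions.

(i) The main result is Theorem~\ref{thm:main}. Let $f$ be a strictly convex
quadratic whose Hessian has condition number at most $\kappa$ after some
diagonal scaling. From any interior point, the projected primal-dual iteration
reduces the duality gap to $\epsilon$ with probability at least $1-\delta$ in
\[
 O\Big(\kappa\,\log\frac{R_0}{\delta\min\{\epsilon,w_{\min}\}}\,
               \log\frac{R_0}{\delta\epsilon}\Big)
\]
iterations. Here $R_0$ measures the initial error and $w_{\min}$ is the least
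initial complementarity product. Each iteration solves one Newton system, and
the only random quantity is $\sigma$. A fixed $\sigma$ gives a deterministic
bound with the first two factors squared. To our knowledge, no bound that is
polynomial in $\kappa$ and polylogarithmic in $n$ was previously known for an
interior method that uses the unmodified primal-dual direction.

(ii) The projection is responsible for this bound. For every $\eta>0$ there is
a constant $\kappa$ for which conventional path-following methods need
$\Omega(n^{1/2-\eta})$ iterations from a point on the central path, whatever
their step lengths (Theorem~\ref{thm:lower}). Good conditioning alone
therefore does not remove the square-root factor, and the two kinds of method
are separated exponentially (Corollary~\ref{cor:sep}).

(iii) For nonconvex $f$, we give a member of the class of methods
of~\cite{FGWZ} for which every quasi-Wolfe step is bounded below independently
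of $n$ and the barrier parameter. It reduces the unscaled projected gradient
to $\epsilon$ in $O(\epsilon^{-2})$ iterations, up to logarithmic factors
(Theorem~\ref{thm:nonconvex}). Here any fixed $\sigma\in(0,1)$ may be used.

The proof of (i) rests on the observation that a substantial truncation
increases the complementarity products of the variable concerned. These
products cannot grow indefinitely, so each variable is substantially truncated
only a few times. Errors in different variables are orthogonal, so the
accumulated error is small even though an individual error need not be.
Increasing the weight of a troublesome constraint is an idea familiar from
M\k{a}dry~\cite{Mad} and Lee and Sidford~\cite{LS}. Here the projection has
this effect without any weights being computed.

Section~\ref{sec:conv} reviews the conventional step and proves the lower
bounds. Section~\ref{sec:proj} analyzes one projected step. The iteration
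bounds are established in Section~\ref{sec:analysis}, and
Section~\ref{sec:summary} discusses their scope.

\subsection{Notation}

The subscript $i$ refers to a variable, $b$ to a finite bound, and $k$ to an
iteration. The slack $y_b$ is $x_i-\ell_i$ or $u_i-x_i$. Its gradient
$\pm e_i$ is column $b$ of a matrix $A$. The multiplier of the bound is $z_b$,
and $w_b=y_bz_b$. A point $(x,z)$ is \emph{interior} if $y>0$ and $z>0$. We
write $t_+=\max\{t,0\}$, $\norm{\cdot}$ for the two-norm, and
$\norm{r}_*=(r^TH^{-1}r)^{1/2}$. Except in Section~\ref{sec:nonconvex}, $f$ is
a quadratic with positive-definite Hessian $H$, and $\lambda=\sqrt\kappa$.

\section{The Conventional Primal-Dual Step}\label{sec:conv}

At an interior point, define the dual residual and the duality gap by
\[
 r=\nabla f(x)-Az \qquad\text{and}\qquad \Phi=y^Tz+\tfrac12\norm{r}_*^2 .
\]
The minimum over $\R^n$ of the Lagrangian with multipliers $z$ is $f(x)-\Phi$,
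so that $f(x)-\min_\Omega f\le\Phi$. For a barrier parameter $\mu\ge0$, the
primal-dual Newton equations are
\begin{equation}\label{eq:newton}
 H\dx-A\dz=-r,\qquad z_b\dy_b+y_b\dz_b=\mu-w_b\ \text{ for all } b,
 \qquad \dy=A^T\dx .
\end{equation}

\begin{definition}\label{def:conv}
Let $\Gamma\ge1$. A \emph{conventional method} generates interior points
$(x_{k+1},z_{k+1})=(x_k,z_k)+\alpha_k(\dx_k,\dz_k)$ from {\rm(\ref{eq:newton})},
with any $\alpha_k\in(0,1]$ and any $\mu_k\ge0$ such that
$\mu_k^2\le\Gamma\,(\max_b w_{0,b})(\min_b w_{k,b})$.
\end{definition}

Let $\bar w_k$ be the mean of the products. The definition includes every
Newton path-following method with $\mu_k\le\bar w_k\le\bar w_0$ whose iterates
lie in the wide neighborhood $\min_bw_{k,b}\ge\bar w_k/\Gamma$. By induction
with the next result, it also includes every method with
$\mu_k\le\min_bw_{k,b}$, with no neighborhood restriction.

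\begin{proposition}\label{prop:products}
On the polygonal path joining the iterates of a conventional method, every
product is at most $\Gamma\max_bw_{0,b}$.
\end{proposition}
\begin{proof}
Apply the arithmetic-geometric mean inequality to $1+\alpha\dy_b/y_b$ and
$1+\alpha\dz_b/z_b$, where $0\le\alpha\le\alpha_k$. This gives
$\sqrt{w_b(\alpha)}\le(1-\alpha/2)\sqrt{w_b}+(\alpha/2)\mu_k/\sqrt{w_b}$, and
the result follows by induction.
\end{proof}

\subsection{A well-conditioned problem with an oscillating solution}

Parametric quadratic programs with exponentially many linear pieces are given
by G\"artner, Jaggi and Maria~\cite{GJM} and Mairal and Yu~\cite{MY}. We need
one whose conditioning and amplitude of oscillation are both controlled.

Fix $\kappa>1$, an integer $d\ge1$, and scalars $h>0$ and $\tau_0$. Put
$c=(\lambda-1)/(\lambda+1)$ and $h_j=(c/2)^jh$. For $x\in\R^{2d}$ with
components $x_j^+$ and $x_j^-$, and a parameter $\tau$, let
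$S_j=(x_j^++x_j^-)/\sqrt2$, $T_j=(x_j^+-x_j^-)/\sqrt2$, $S_0=\tau-\tau_0$, and
\[
 F(x,\tau)=\sum_{j=1}^d\Big(x_j^+x_j^-+\frac{(T_j-cS_{j-1}+h_j)^2}{1-c^2}\Big).
\]
As $x_j^+x_j^-=\frac12(S_j^2-T_j^2)$, the Hessian of $\frac12\tau^2+F$ is block
diagonal in the orthonormal coordinates $(S_0,T_1)$, \dots, $(S_{d-1},T_d)$,
$S_d$. The last block is $1$, and each of the others is
\[
 \frac1{1-c^2}\begin{pmatrix}1+c^2&-2c\\-2c&1+c^2\end{pmatrix},
\]
with eigenvalues $\lambda$ and $1/\lambda$. Hence this Hessian and its
principal submatrix $\nabla^2_{xx}F$ have their eigenvalues in
$[1/\lambda,\lambda]$.

For $x\ge0$ we have $F\ge0$. Equality holds at the point $x(\tau)$ defined by
$T_j=cS_{j-1}-h_j$ and $S_j=|T_j|$, which is therefore the minimizer. The next
lemma counts line segments, in the manner of~\cite{ABGJ,ADLNV}.

\begin{lemma}\label{lem:segments}
Assume that $h_d^2\ge32\lambda d\Gamma$, and let $J\le2^d$ be a positive
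integer. Consider a polygonal path in $(x,\tau)$ on which $x\ge0$,
$z=\nabla_xF(x,\tau)\ge0$ and $x^Tz\le2d\Gamma$. If $S_0\ge h$ at its first
point and $S_0\le(1-J2^{-d})h$ at its last, then it has at least $J$ segments.
\end{lemma}
\begin{proof}
At $x(\tau)$ the ratios $t_j=S_j/h_j$ satisfy $t_j=|2t_{j-1}-1|$. Suppose that
$t_0=s2^{-d}$ for an integer $s\in[0,2^d]$. Induction on $d$ shows that
$t_d=1$ if $s$ is even and $t_d=0$ if $s$ is odd.

Let $z(\tau)=\nabla_xF(x(\tau),\tau)$, so that $z(\tau)\ge0$ and
$x(\tau)^Tz(\tau)=0$. At every point of the path,
\[
 \lambda^{-1}\norm{x-x(\tau)}^2\le(x-x(\tau))^T(z-z(\tau))\le x^Tz\le2d\Gamma .
\]
Thus $S_d$ is within $h_d/4$ of its value at $x(\tau)$. The path passes in
order through $J+1$ consecutive values $t_0=s2^{-d}$, and at these points
$S_d-h_d/2$ alternates in sign. An affine function changes sign at most once
on a segment.
\end{proof}

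\subsection{Lower bounds}

\begin{theorem}[Interior methods without projection]\label{thm:lower}
Fix $\kappa>1$ and $\Gamma\ge1$, and let $\gamma=1/(2\log_2(2/c))$. In each
case below there is a quadratic program with $n$ nonnegative variables and
Hessian condition number at most $\kappa$, and a starting point with all
$w_b=1$, such that every conventional method needs at least the stated number
of iterations to reach $\Phi\le\Phi_0/32$.
\begin{enumerate}[\bf(a)]
\item If $\bar n=n/(512\lambda\Gamma\log_2n)$ satisfies $\bar n^\gamma\ge2$,
 the number is $\frac12\bar n^{\gamma}$. The starting point has $r_0=0$, and
 so lies on the central path.
\item If $n$ is even, the number is $2^{n/2-1}$. The starting point has
 $r_0\ne0$, and $\log\Phi_0=O(n)$ for fixed $\kappa$ and $\Gamma$.
\end{enumerate}
\end{theorem}
\begin{proof}
For part (a), take $d=\lfloor\gamma\log_2\bar n\rfloor$ and
$h=\tau_0=\sqrt n/4$. Then $(2/c)^{2d}\le\bar n$ and $d\le\log_2n$, which
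gives $h_d^2\ge32\lambda d\Gamma$. In particular, $n'=n-2d\ge n/2$. Introduce
$n'$ further variables $\xi\ge0$ and set
\[
 f(x,\xi)=\tfrac12\norm{\xi}^2+F(x,\tau),\qquad\text{with}\qquad
 \tau=\textstyle\sum_j\xi_j/\sqrt{n'} .
\]
The Hessian has its eigenvalues in $[1/\lambda,\lambda]$, and the optimal
value is zero. Start at the point on the central path with unit products, for
which $\Phi_0=n$.

At this point the $\xi_j$ are equal by symmetry, and summing their products
gives $\tau^2+\tau\,\partial_\tau F=n'$. Convexity gives
$F\le x^T\nabla_xF=2d$, and hence
$|\partial_\tau F|\le2(F/(1-c^2))^{1/2}\le(8d\lambda)^{1/2}\le h$. If
$\tau<2h$, then $n'<6h^2<n/2$, which is false. So $S_0\ge h$ initially. If
$\Phi\le n/32$, then $\frac12\tau^2\le f\le\Phi\le\frac12h^2$, so that
$S_0\le0$. The residual remains zero along the path. By
Proposition~\ref{prop:products}, Lemma~\ref{lem:segments} applies with
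$J=2^d\ge\frac12\bar n^\gamma$.

For part (b), take $d=n/2$ and $\tau_0=0$, and choose $h$ so that
$h_d^2=32\lambda d\Gamma$. Let $f=F(\cdot,0)$. Then
$\nabla_xF(x,\tau)=\nabla f(x)+\tau q$ for a constant vector $q$ of norm
$2c/(1-c^2)$. Start at the point with unit products on the central path of
$F(\cdot,h)$. Then $r_0=-hq$ and $\log\Phi_0=O(n)$. Also
$\frac12\norm{r_0}_*^2\ge2c^2h^2/\lambda\ge8h_d^2/\lambda\ge n$, so that
$\Phi_0\le\norm{r_0}_*^2$.

A step of length $\alpha$ multiplies the residual by $1-\alpha$. Along the
path we therefore have $r=-\tau q$ and $z=\nabla_xF(x,\tau)$, where $\tau$
starts at $h$ and is affine on each segment. The inequality
$\Phi\le\Phi_0/32$ forces $\tau\le h/2$, and Lemma~\ref{lem:segments} applies
with $J=2^{d-1}$.
\end{proof}

The exponent $\gamma$ is $1/4$ for $\kappa=9$, exceeds $1/3$ for $\kappa=36$,
and is $\frac12-O(\kappa^{-1/2})$ in general. For $\kappa=\ln^2n$ and fixed
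$\Gamma$, the bound of part (a) is $\Omega(\sqrt n/\log n)$.

\section{The Projected Primal-Dual Step}\label{sec:proj}

Following Ferry et al.~\cite{FGWZ}, define the box
\[
 \Omega_k(\sigma)=\{(x,z):y(x)\ge(1-\sigma)y_k,\ z\ge(1-\sigma)z_k\}.
\]
Algorithm~\ref{alg} takes a fixed step $\alpha$ along the path obtained by
projecting the Newton direction onto this box. Two rules for $\sigma$ are
considered:
\begin{description}
\item[(F)] $\sigma_k=\sbar$ for all $k$, where $\sbar=\sqrt\alpha$;
\item[(R)] $\sigma_k$ is uniform on $[\alpha,\sbar]$, where $\sbar=10^{-3}$,
 and is independent of all earlier choices, including $\mu_k$.
\end{description}
It is assumed throughout that $2\alpha\le\sbar\le10^{-3}$.

\begin{algorithm}[ht]
\caption{A short-step projected primal-dual method.}\label{alg}
\begin{algorithmic}
\State Choose any interior point $(x_0,z_0)$;
\For{$k=0,1,2,\dots$}
\State Choose any $\mu_k$ with $0\le\mu_k\le\frac12\min_bw_{k,b}$;
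\State Solve (\ref{eq:newton}) for $(\dx_k,\dz_k)$;
\State Choose $\sigma_k$ by the selected rule, (F) or (R);
\State $(x_{k+1},z_{k+1})\gets
       \proj_{\Omega_k(\sigma_k)}\big((x_k,z_k)+\alpha(\dx_k,\dz_k)\big)$;
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\kappa$ be any upper bound on the condition number of $SHS$ for some
positive diagonal $S$. The algorithm and the quantities $w_b$ and $\Phi$ are
invariant under positive diagonal scaling of the variables. We may therefore
assume in the analysis that $\lambda^{-1}I\preceq H\preceq\lambda I$. In this
section the suffix $k$ is omitted and a prime denotes the next iterate.

\subsection{The size of the direction}

If variable $i$ has two finite bounds, with products $w_1$ and $w_2$, let
$\zeta_i=(w_1+w_2)/(u_i-\ell_i)$. Otherwise let $\zeta_i=0$. This quantity is
needed because the two multipliers of a narrow interval can be large when
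$\Phi$ is small. Define
\[
 P=\Phi+\norm{\zeta}^2/\lambda\qquad\text{and}\qquad
 v_i=|\dx_i|+|[A\dz]_i|+\zeta_i .
\]

\begin{lemma}\label{lem:direction}
Let $E=\dx^TH\dx+\sum_bw_b(\dy_b/y_b)^2$. Then $E\le2\Phi$ and
$\norm{v}^2\le19\lambda P$. If $b$ is a bound on variable $i$, then
$|\dz_b|\le|[A\dz]_i|+\zeta_i$.
\end{lemma}
\begin{proof}
Multiply the first equation of (\ref{eq:newton}) by $\dx^T$ and eliminate
$\dz$. As $|\mu-w_b|\le w_b$,
\[
 E=-r^T\dx+\sum_b(\mu-w_b)\dy_b/y_b\le\big(\norm{r}_*^2+y^Tz\big)^{1/2}E^{1/2}.
\]
Hence $E\le2\Phi$. It follows that $\norm{\dx}\le\sqrt{2\lambda\Phi}$ and
$\norm{A\dz}\le\sqrt\lambda\,\norm{H\dx+r}_*\le2\sqrt{2\lambda\Phi}$. Thus
$\norm v\le\sqrt{18\lambda\Phi}+\norm\zeta\le\sqrt{19\lambda P}$.

The last claim is immediate for a variable with one finite bound. If there are
two, then $\dy_1+\dy_2=0$, and (\ref{eq:newton}) gives
\[
 \Big|\frac{y_1}{z_1}\dz_1+\frac{y_2}{z_2}\dz_2\Big|\le y_1+y_2
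 \le\Big(\frac{y_1}{z_1}+\frac{y_2}{z_2}\Big)\zeta_i ,
\]
where the second step is the Cauchy--Schwarz inequality. So a convex
combination of $\dz_1$ and $\dz_2$ has magnitude at most $\zeta_i$, while
$|\dz_1-\dz_2|=|[A\dz]_i|$.
\end{proof}

\subsection{The effect of truncation}

Call a bound \emph{ahead} if $\dy_b<0$ and \emph{behind} if $\dy_b>0$. If
$\dx_i=0$, regard the lower bound as ahead and the upper bound as behind. Let
\[
 p_b=-\alpha\dy_b/y_b\ \text{ if $b$ is ahead},\qquad
 p_b=-\alpha\dz_b/z_b\ \text{ if $b$ is behind}.
\]
These relative decreases are nonnegative. Let $\rho_i$ be the largest $p_b$
among the bounds on variable $i$, and let $W_i$ be the product of their $w_b$.
Define
\begin{equation}\label{eq:Q}
 Q_i=(1-\sigma/\rho_i)_+,\qquad \rhat_i=\min\{\rho_i,\sbar\},\qquad
 \nu_i=Q_i^2\sqrt{\sigma\rhat_i}.
\end{equation}
We set $\rho_i=0$ and $W_i=1$ for a free variable, and $Q_i=0$ if $\rho_i=0$.
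The number $Q_i$ is the largest fraction of the step that is discarded in
$x_i$ or its multipliers. The errors caused by the projection are
$\delta^x=x'-x-\alpha\dx$ and $\delta^z=z'-z-\alpha\dz$.

\begin{lemma}\label{lem:step}
Let $\beta=1-\alpha/3$ and $\alpha\le\sigma\le\sbar$. Then
\begin{enumerate}[\bf(a)]
\item $y'^Tz'\le\beta\,y^Tz+U$, where $U=\sum_bw_b(p_b-\sigma)_+$, and
 $\sum_bw_bp_b^2\le6\alpha^2\Phi$;
\item $|\delta^x_i|\le\alpha Q_iv_i$, \ $|[A\delta^z]_i|\le\alpha Q_iv_i$, \ and
 \ $\zeta_i'\le\beta\zeta_i+2\alpha Q_iv_i$;
\item $\ln(W_i'/W_i)\ge\nu_i/3-4\rhat_i^{\,2}-3\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\varepsilon_b=\alpha(1-\mu/w_b)\in[\alpha/2,\alpha]$. By
(\ref{eq:newton}), the unprojected relative changes in $y_b$ and $z_b$ sum to
$-\varepsilon_b$. As $\varepsilon_b\le\sigma$, the multiplier of a bound ahead
is never truncated.

Fix $i$, and let $p$ and $q$ be the values of $p_b$ for the bounds ahead and
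behind, with the value zero for a missing bound. Let $\bar p=\min\{p,\sigma\}$
and $\bar q=\min\{q,\sigma\}$. The variable $x_i$ takes the fraction
$\theta=\min\{1,\sigma/p\}$ of its step, with $\theta=1$ if $p=0$. Therefore
\begin{equation}\label{eq:ratio}
 \frac{w_b'}{w_b}=
 \begin{cases}
  (1-\bar p)(1+p-\varepsilon_b)&\text{if $b$ is ahead},\\
  (1-\bar q)\big(1+\theta(q-\varepsilon_b)\big)&\text{if $b$ is behind},
 \end{cases}
\end{equation}
and $q\ge\varepsilon_b$ in the second case.

For part (a), let $a=\min\{p_b,\sigma\}$. In both cases of (\ref{eq:ratio}),
\begin{equation}\label{eq:upper}
\begin{aligned}
 w_b'/w_b\le(1-a)(1+p_b-\varepsilon_b)
  &=1-\varepsilon_b+a(\varepsilon_b-p_b)+(p_b-\sigma)_+\\
  &\le(1-\varepsilon_b/2)^2+(p_b-\sigma)_+\le\beta+(p_b-\sigma)_+ .
\end{aligned}
\end{equation}
Multiplying by $w_b$ and summing gives the first claim. As
$p_b\le\alpha|\dy_b|/y_b+\alpha$, Lemma~\ref{lem:direction} gives
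$\sum_bw_bp_b^2\le2\alpha^2(E+y^Tz)\le6\alpha^2\Phi$.

For part (b), note that $1-\theta\le Q_i$ and $(p_b-\sigma)_+\le Q_ip_b$. Thus
$|\delta^x_i|\le\alpha Q_i|\dx_i|$. Only the bound behind contributes to
$[A\delta^z]_i$, and for this bound
$\delta^z_b=z_b(q-\sigma)_+\le\alpha Q_i|\dz_b|\le\alpha Q_iv_i$. Next,
$w_bp_b\le\alpha y_b|\dz_b|+\alpha w_b$ for every bound. If variable $i$ has
two finite bounds, sum this inequality over them and divide by $u_i-\ell_i$.
By Lemma~\ref{lem:direction} the result is at most
$\alpha(|[A\dz]_i|+2\zeta_i)\le2\alpha v_i$. The bound on $\zeta_i'$ now
follows from (\ref{eq:upper}).

For part (c), omit the subscript $i$. From (\ref{eq:ratio}),
\[
 W'/W\ge(1-\alpha)^2(1-\bar p)(1-\bar q)(1+\bar p+\bar q+X),
 \quad\text{where}\quad X=p+\theta q-\bar p-\bar q .
\]
We have $\bar p=\theta p$, and $\bar q\le\sigma=\theta p$ whenever $\theta<1$.
Hence
\[
 X=(1-\theta)(p-\bar q)+\theta(q-\bar q)\ge(1-\theta)^2p+\theta(q-\sigma)_+ .
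\]
We claim that $X\ge\nu/2$. This is clear if $Q=0$, so assume that
$\rho>\sigma$. If $\rho=p$, then $X\ge Q^2\rho$. If $\rho=q$ and
$\theta\ge\frac12$, then $X\ge Q\rho/2$. If $\rho=q$ and $\theta<\frac12$,
then $X\ge p/4+\sigma Q\rho/p\ge\sqrt{\sigma Q\rho}$. In each case
$X\ge\frac12Q^2\sqrt{\sigma\rho}\ge\nu/2$.

Now $\bar p,\bar q\le\rhat\le10^{-3}$ and $\nu\le10^{-3}$. The inequality
$\ln(1+t)\ge t-t^2/2$ for $t\ge0$ gives
\[
 \ln(1+\bar p+\bar q+\nu/2)\ge\bar p+\bar q+\nu/3-2\rhat^{\,2}.
\]
Also $\ln((1-\bar p)(1-\bar q))\ge-\bar p-\bar q-2\rhat^{\,2}$ and
$2\ln(1-\alpha)\ge-3\alpha$. Adding these three inequalities proves (c).
\end{proof}

In part (c), the term $\nu_i/3$ is the gain from truncation, and
$4\rhat_i^{\,2}$ covers the usual second-order loss of a Newton step. Rule (F)
makes the loss negligible. Rule (R) makes the expected gain exceed it.

\begin{lemma}\label{lem:sigma}
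Fix $\rho\ge0$, choose $\sigma$ by rule {\rm(F)} or {\rm(R)}, and define $Q$,
$\rhat$ and $\nu$ by {\rm(\ref{eq:Q})}. Let $\chi=(\sigma\rhat)^{-1/2}$ if
$\sigma<\rho$ and $\chi=0$ otherwise, so that $Q^2=\nu\chi$. With $B=4/\sbar$,
\[
 \Ex\,(\rho-\sigma)_+\le B\rho^2,\qquad \Ex\,\chi\le B,\qquad
 \Ex\exp(4\rhat^{\,2}-\nu/6)\le e^{4\alpha}.
\]
\end{lemma}
\begin{proof}
Under rule (F), $(\rho-\sigma)_+\le\rho^2/\sbar$, $\chi\le1/\sbar$ and
$\rhat^{\,2}\le\alpha$. Under rule (R), the density of $\sigma$ on its support
lies between $1/\sbar$ and $2/\sbar$. This gives the first bound, and also
$\Ex\chi\le(2/\sbar)\int_0^{\rhat}(s\rhat)^{-1/2}ds=B$.

The third bound is immediate if $\rhat\le4\alpha$. Otherwise $\sigma$ lies in
$[\rhat/4,\rhat/2]$ with probability at least $\rhat/(4\sbar)$, and then
$Q\ge\frac12$ and $\nu\ge\rhat/8$. Thus
$\Ex\nu\ge\rhat^{\,2}/(32\sbar)\ge28\rhat^{\,2}$. As $e^{-\nu/6}\le1-\nu/7$ for
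$0\le\nu\le1$, the expectation is at most
$e^{4\rhat^{\,2}}(1-4\rhat^{\,2})\le1$.
\end{proof}

\section{Convergence Analysis}\label{sec:analysis}

\subsection{Convergence analysis: quadratic objectives}

The starting point enters the bound through the scale-invariant quantities
\[
 R_0=\Phi_0+\sum_i\zeta_{0,i}^2/H_{ii}\qquad\text{and}\qquad
 w_{\min}=\min_bw_{0,b}.
\]
If no variable has two finite bounds, $R_0$ is the initial duality gap.

\begin{theorem}[Interior projected search with a short step]\label{thm:main}
Let $f$ be a strictly convex quadratic whose Hessian has condition number at
most $\kappa$ after some positive diagonal scaling. Let $(x_0,z_0)$ be any
interior point, and let $0<\epsilon\le R_0$ and $0<\delta<1$. Define
\[
 \Lambda=\ln\frac{6R_0}{\delta\min\{\epsilon,w_{\min}\}},
 \qquad\text{and assume that}\qquad
 0<\alpha\le\frac{10^{-7}\,\sbar}{\kappa\Lambda}.
\]
Then after $K=\lceil(4/\alpha)\ln(6R_0/(\delta\epsilon))\rceil$ iterations,
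Algorithm~{\rm\ref{alg}} satisfies
$f(x_K)-\min_\Omega f\le\Phi_K\le\epsilon$. This holds with probability at
least $1-\delta$ under rule {\rm(R)}, and with certainty under rule {\rm(F)}.
For the largest permitted $\alpha$,
\[
 K=O\Big(\kappa\Lambda\ln\frac{6R_0}{\delta\epsilon}\Big)
   \ \text{ under {\rm(R)}},\qquad
 K=O\Big(\kappa^2\Lambda^2\ln\frac{6R_0}{\delta\epsilon}\Big)
   \ \text{ under {\rm(F)}}.
\]
\end{theorem}
\begin{proof}
Note that $\Lambda>1$, and that $P_0\le R_0$ because $H_{ii}\le\lambda$ after
scaling. Put $N=200\Lambda$, and let $\setE_k$ be the event that
\[
 \textstyle\sum_{j<k}\nu_{j,i}\le N\quad\text{for every } i .
\]
These events decrease with $k$, and $\setE_k$ is determined before $\sigma_k$
is drawn. We show first that the error decays geometrically on $\setE_k$, and
then that $\setE_K$ is likely to hold.

\medskip\noindent\textbf{Decay on $\setE_k$.}
Define the vector $a_k$ by
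$a_{k,i}=\alpha\sum_{j<k}\beta^{k-1-j}Q_{j,i}v_{j,i}$. The first equation of
(\ref{eq:newton}) gives $r'=(1-\alpha)r+H\delta^x-A\delta^z$. By
Lemma~\ref{lem:step}(b), there are vectors $s_k$ and $t_k$ with
$|s_k|\le a_k$ and $|t_k|\le a_k$ componentwise such that
\[
 r_k=(1-\alpha)^kr_0+Hs_k-t_k .
\]
Hence $\norm{r_k}_*\le\beta^k\norm{r_0}_*+2\sqrt\lambda\,\norm{a_k}$. The same
lemma gives $0\le\zeta_k\le\beta^k\zeta_0+2a_k$. Squaring these bounds and
using Lemma~\ref{lem:step}(a) and $\lambda\ge1$, we obtain
\begin{equation}\label{eq:P}
 P_k\le2\beta^kP_0+\sum_{j<k}\beta^{k-1-j}U_j+12\lambda\norm{a_k}^2 .
\end{equation}
As $Q_{j,i}^2=\nu_{j,i}\chi_{j,i}$, the Cauchy--Schwarz inequality shows that
on $\setE_k$,
\begin{equation}\label{eq:CS}
 a_{k,i}^2\le N\alpha^2\sum_{j<k}\beta^{k-1-j}\chi_{j,i}v_{j,i}^2 .
\end{equation}

Let $\pi_k=\Ex[P_k\one_{\setE_k}]$. The event $\setE_j$ and the quantities
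$w_j$, $p_{j,b}$, $\rho_j$ and $v_j$ are determined before $\sigma_j$ is
drawn. Lemmas~\ref{lem:direction}, \ref{lem:step}(a) and~\ref{lem:sigma}
therefore give
\begin{equation}\label{eq:means}
 \Ex[U_j\one_{\setE_j}]\le6B\alpha^2\pi_j\qquad\text{and}\qquad
 \Ex\Big[\one_{\setE_j}\sum_i\chi_{j,i}v_{j,i}^2\Big]\le19\lambda B\pi_j .
\end{equation}
Combining (\ref{eq:P})--(\ref{eq:means}) with $\setE_k\subseteq\setE_j$ yields
\[
 \pi_k\le2\beta^kP_0+234\,\kappa BN\alpha^2\sum_{j<k}\beta^{k-1-j}\pi_j .
\]
The assumption on $\alpha$ implies that $234\,\kappa BN\alpha\le1/12$. As
$\beta+\alpha/12=1-\alpha/4$, induction gives
\begin{equation}\label{eq:decay}
 \pi_k\le2P_0(1-\alpha/4)^k\qquad\text{for all } k .
\end{equation}

\medskip\noindent\textbf{The probability of $\setE_K$.}
Let $G=y_0^Tz_0+\sum_{j\ge0}U_j\one_{\setE_j}$, so that $y_k^Tz_k\le G$ on
$\setE_k$. By (\ref{eq:means}) and (\ref{eq:decay}),
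$\Ex G\le(1+48B\alpha)P_0\le2R_0$. Thus
\begin{equation}\label{eq:good1}
 G\le6R_0/\delta
\end{equation}
except with probability at most $\delta/3$.

For each $i$, Lemma~\ref{lem:sigma} shows that
$\exp\sum_{j<k}(4\rhat_{j,i}^{\,2}-\nu_{j,i}/6-4\alpha)$ is a positive
supermartingale with initial value one. By the maximal inequality, the
probability that it ever exceeds $e^\Lambda$ is at most $e^{-\Lambda}$. This
cannot happen for a free variable, and at most $R_0/w_{\min}$ variables have a
finite bound. Thus
\begin{equation}\label{eq:good2}
 \sum_{j<k}\big(4\rhat_{j,i}^{\,2}-\nu_{j,i}/6-4\alpha\big)\le\Lambda
 \qquad\text{for all $i$ and $k$}
\end{equation}
except with probability at most $\delta/6$.

Suppose that (\ref{eq:good1}) and (\ref{eq:good2}) hold, and that $\setE_k$
holds for some $k<K$. By (\ref{eq:good1}), $w_{k,b}\le e^\Lambda w_{0,b}$ for
every $b$. Summing Lemma~\ref{lem:step}(c) and using (\ref{eq:good2}) gives
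\[
 2\Lambda\ge\ln(W_{k,i}/W_{0,i})\ge\tfrac16\sum_{j<k}\nu_{j,i}-\Lambda-7\alpha k .
\]
As $\alpha k\le4\Lambda$, we have $\sum_{j<k}\nu_{j,i}\le186\Lambda$. Since
$\nu_{k,i}\le1$, the event $\setE_{k+1}$ holds. By induction, so does $\setE_K$.

Finally, by (\ref{eq:decay}) and Markov's inequality, the probability that
$\setE_K$ holds and $\Phi_K>\epsilon$ is at most
$2R_0e^{-\alpha K/4}/\epsilon\le\delta/3$. The three exceptional probabilities
sum to less than $\delta$. Under rule (F) nothing is random, so an event of
positive probability is certain.
\end{proof}

The diagonal scaling need not be known. Neither is $\kappa$ needed in advance:
since $\Phi$ is computable, one may restart with the guesses $1$, $2$, $4$,
\dots, which increases the bound by a constant factor.

\begin{corollary}[Separation]\label{cor:sep}
Fix $\kappa>1$, $\Gamma\ge1$ and $\delta\in(0,1)$. On the problems of
Theorem~{\rm\ref{thm:lower}}, from the same starting points, the numbers of
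iterations needed to reduce the duality gap by the factor $32$ are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
 & any conventional method & rule {\rm(R)} & rule {\rm(F)}\\\hline
central start & $\Omega\big((n/\log n)^{\gamma}\big)$ & $O(\log n)$ & $O(\log^2n)$\\
dual-infeasible start & at least $2^{n/2-1}$ & $O(n)$ & $O(n^2)$
\end{tabular}
\end{center}
\end{corollary}
\begin{proof}
Here $R_0=\Phi_0$ and $w_{\min}=1$. With $\epsilon=\Phi_0/32$, the value of
$\Lambda$ is $O(\log n)$ in the first case and $O(n)$ in the second.
\end{proof}

\subsection{Convergence analysis: nonconvex objectives}\label{sec:nonconvex}

Assume now that all bounds are finite and that $\nabla f$ is Lipschitz
continuous on $\Omega$ with constant $L$. Fix $\sigma\in(0,1)$, $\mu>0$ and
$0<\eta_A<\eta_W<1$, and let $M(x)=f(x)-\mu\sum_b\ln y_b$. At each iterate,
reset the multipliers to
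\[
 z_b=\mu/y_b+\big([A^T\nabla M(x)]_b\big)_+ ,
\]
which makes $r=0$. Let $H_k$ be any symmetric matrix with
$mI\preceq H_k\preceq LI$, where $m>0$. With $H_k$ in place of $H$, the
equations (\ref{eq:newton}) reduce to
\begin{equation}\label{eq:reduced}
 (H_k+D)\dx=-\nabla M(x),\qquad D=A\operatorname{diag}(z_b/y_b)A^T .
\end{equation}
The diagonal matrix $D$ is the barrier Hessian plus a term of the kind
introduced by Coleman and Li~\cite{CL}.

Let $x(\alpha)$ be the projection of $x_k+\alpha\dx_k$ onto
$\{x:y(x)\ge(1-\sigma)y_k\}$, and let $\psi(\alpha)=M(x(\alpha))$. The next
iterate is $x(\alpha_k)$, for any $\alpha_k\in(0,1]$ such that
\begin{equation}\label{eq:qW}
 \psi(\alpha_k)\le\psi(0)+\eta_A\alpha_k\psi_+'(0),\quad\text{and}\quad
 \max\{\psi_-'(\alpha_k),\psi_+'(\alpha_k)\}\ge\eta_W\psi_+'(0)
 \ \text{ if } \alpha_k<1 .
\end{equation}
Every quasi-Wolfe step in the sense of~\cite{FGWZ} satisfies these
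inequalities. Barrier complexity results such as that of O'Neill and
Wright~\cite{OW} measure stationarity with a scaled gradient. The next theorem
uses the two-norm of the unscaled projected gradient.

\begin{theorem}[Multiplier resets with a quasi-Wolfe search]\label{thm:nonconvex}
Let $\epsilon>0$, $x_0=\frac12(\ell+u)$, $\mu=(1-\sigma)^2\epsilon^2/(18nL)$
and $\Delta_f=f(x_0)-\min_\Omega f$. Define
\begin{gather*}
 \amin=(1-\eta_W)\min\{m/L,\,\sigma,\,1-\sigma\},\qquad
 \bar g=\max_\Omega\norm{\nabla f}_\infty
        +\Big(\frac{L\Delta_f}{\eta_A\amin}\Big)^{1/2},\\
 T=\Big\lceil\frac5{\amin}
   \ln\frac{1+\bar g\norm{u-\ell}_\infty/\mu}{1-\sigma}\Big\rceil .
\end{gather*}
Then $\alpha_k\ge\amin$ whenever $\dx_k\ne0$. Moreover, an iterate with
$L\norm{x-\proj_\Omega(x-\nabla f(x)/L)}\le\epsilon$ is reached within
\[
 (T+1)\Big(1+\frac{32L^2T\Delta_f}{m\eta_A\amin\epsilon^2}\Big)
\]
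iterations.
\end{theorem}
\begin{proof}
Let $E_k=\dx_k^T(H_k+D)\dx_k=-\psi_+'(0)$. Each one-sided derivative of $\psi$
at $\alpha$ has the form $\sum_{i\in\mathcal F}\nabla_iM(x(\alpha))\dx_i$. Here
$x_i(\alpha)=x_i+\alpha\dx_i$ for $i\in\mathcal F$, while for
$i\notin\mathcal F$ the bound $b$ ahead satisfies $\alpha|\dx_i|\ge\sigma y_b$.

We bound the contributions to $\psi_\pm'(\alpha)-\psi_+'(0)$. The change in
$\nabla f$ contributes at most
$\alpha L\norm{\dx}^2\le\alpha(L/m)\dx^TH_k\dx$. For $i\in\mathcal F$, the
barrier terms contribute at most $\alpha D_{ii}\dx_i^2/(1-\sigma)$. For
$i\notin\mathcal F$ the contribution is $-\nabla_iM(x)\dx_i$. If this is
positive, the bound ahead has $z_b\ge|\nabla_iM(x)|$, and the contribution is
at most $z_b|\dx_i|\le\alpha D_{ii}\dx_i^2/\sigma$. Altogether,
\[
 \psi_\pm'(\alpha)-\psi_+'(0)\le(1-\eta_W)(\alpha/\amin)E_k .
\]
By (\ref{eq:qW}), $\alpha_k\ge\amin$ if $E_k>0$, and in every case
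\begin{equation}\label{eq:decrease}
 M(x_k)-M(x_{k+1})\ge\eta_A\amin E_k .
\end{equation}
The point $x_0$ minimizes the barrier term, so the total decrease in $M$ is at
most $\Delta_f$. As $\norm{H_k\dx_k}^2\le LE_k$, it follows that
$|\nabla_if(x_k)|+|[H_k\dx_k]_i|\le\bar g$ for all $i$ and $k$.

Fix $i$. Write $\omega=u_i-\ell_i$, and let $y_\ell$ and $y_u$ be the two
slacks. If $y_u\le\omega/3$, then $y_\ell\ge2y_u$, and (\ref{eq:reduced}) gives
\begin{equation}\label{eq:push}
 -D_{ii}\dx_i\ge\nabla_if+[H_k\dx]_i+\mu/(2y_u).
\end{equation}
Thus $y_u$ does not decrease when $y_u\le\min\{\omega/3,\mu/(2\bar g)\}$, and
so at every iterate
\begin{equation}\label{eq:slack}
 y_u\ge(1-\sigma)\min\{\omega/3,\mu/(2\bar g)\}.
\end{equation}

Consider the iterations $j$, \dots, $j+T$. Let $g=\nabla f(x_{j+T})$, and let
$t_i$ be the magnitude of component $i$ of
$x_{j+T}-\proj_\Omega(x_{j+T}-g/L)$. Define
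\[
 \xi_i=\sum_{k=j}^{j+T-1}
  \big(|\nabla_if(x_{k+1})-\nabla_if(x_k)|+|[H_k\dx_k]_i|\big).
\]
Then $\norm\xi\le2L\sum_k\norm{\dx_k}\le2L(T\sum_kE_k/m)^{1/2}$. We bound
$|g_i|t_i$, assuming by symmetry that $g_i>0$. If $g_i\le2\xi_i$, then
$g_it_i\le g_i^2/L\le4\xi_i^2/L$.

Suppose instead that $g_i>2\xi_i$. At any iteration $k\in[j,j+T)$ with
$y_u\le\omega/3$, we have $0<\nabla_iM\le\frac32g_i+\mu/y_u$, and hence
$y_uD_{ii}\le\frac74(g_i+\mu/y_u)$. By (\ref{eq:push}),
$-D_{ii}\dx_i\ge\frac12(g_i+\mu/y_u)$. So $-\dx_i\ge y_u/4$, and $y_u$ grows
by a factor of at least $1+\amin/4$, even if the step is truncated. By
(\ref{eq:slack}) and the choice of $T$, the slack $y_u$ reaches $\omega/3$ by
iteration $j+T$. From then until iteration $j+T$ it stays at least
$c_1\omega$, where $c_1=(1-\sigma)/3$.

At $x_{j+T}$ we therefore have $t_i=\min\{g_i/L,y_\ell\}$ and
$y_u\ge c_1t_i$. Assume that $g_it_i>\mu/c_1^2$. Then each of $L$,
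$\mu/y_\ell^2$ and $\mu/y_u^2$ is at most $g_i/t_i$, and
$\nabla_iM\ge g_i/2$. This gives $L+D_{ii}\le7\nabla_iM/t_i$, and so
$g_it_i\le14(\nabla_iM)^2/(L+D_{ii})$. Also
$\sum_i(\nabla_iM)^2/(L+D_{ii})\le E_{j+T}$ by (\ref{eq:reduced}).

Summing over all cases and using $Lt_i\le|g_i|$ and (\ref{eq:decrease}),
\begin{align*}
 L^2\norm t^2\le L\sum_i|g_i|t_i
 &\le\frac{Ln\mu}{c_1^2}+14LE_{j+T}+4\norm\xi^2\\
 &\le\frac{\epsilon^2}2
   +\frac{16L^2T}{m\eta_A\amin}\big(M(x_j)-M(x_{j+T+1})\big).
\end{align*}
So each block of $T+1$ iterations with $L\norm t>\epsilon$ decreases $M$ by
more than $m\eta_A\amin\epsilon^2/(32L^2T)$. The total decrease is at most
$\Delta_f$, which proves the bound.
\end{proof}

\section{Summary and Conclusions}\label{sec:summary}

For strictly convex quadratic programs with bounds, projecting the ordinary
primal-dual step gives an iteration bound that is linear in the diagonally
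scaled condition number. It depends only polylogarithmically on the dimension,
the accuracy and the quality of the starting point. Conventional methods that
use the same Newton equations need nearly $\sqrt n$ iterations from the
central path, and exponentially many from some dual-infeasible points, even
when the Hessian is well conditioned. For nonconvex problems, a reset of the
multipliers gives a nearly dimension-free bound with a quasi-Wolfe search.

These are results about interior methods. The dependence on $\kappa$ in
Theorem~\ref{thm:main} matches that of gradient projection, but not the
$\sqrt\kappa$ of accelerated first-order methods. The constants have not been
optimized and are not recommendations for practice. The lower bounds do not
cover methods outside Definition~\ref{def:conv}, such as those that reweight
the barrier or increase $\mu$ substantially. It remains open whether the
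method tested in~\cite{FGWZ}, with $\sigma=0.9$ and no multiplier reset, has a
comparable bound, and whether some choice of steps along the projected path
reduces $\kappa$ to $\sqrt\kappa$.

\begin{thebibliography}{99}\small

\bibitem{ABGJ} X.~Allamigeon, P.~Benchimol, S.~Gaubert, and M.~Joswig.
Log-barrier interior point methods are not strongly polynomial.
{\em SIAM J. Appl. Algebra Geom.}, 2:140--178, 2018.

\bibitem{ADLNV} X.~Allamigeon, D.~Dadush, G.~Loho, B.~Natura, and L.~A. V\'egh.
Interior point methods are not worse than Simplex. arXiv:2206.08810, 2022.

\bibitem{BX} J.~Burke and S.~Xu. Complexity of a noninterior path-following
method for the linear complementarity problem.
{\em J. Optim. Theory Appl.}, 112:53--76, 2002.

\bibitem{CL} T.~F. Coleman and Y.~Li. An interior trust region approach for
nonlinear minimization subject to bounds. {\em SIAM J. Optim.}, 6:418--445, 1996.

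\bibitem{DNT} A.~Deza, E.~Nematollahi, and T.~Terlaky. How good are interior
point methods? Klee--Minty cubes tighten iteration-complexity bounds.
{\em Math. Program.}, 113:1--14, 2008.

\bibitem{DST} J.~Dunagan, D.~A. Spielman, and S.-H. Teng. Smoothed analysis of
interior-point algorithms: condition number. arXiv:cs/0302011, 2003.

\bibitem{FGWZ} M.~W. Ferry, P.~E. Gill, E.~Wong, and M.~Zhang.
Projected-search methods for bound-constrained optimization.
arXiv:2110.08359, 2021.

\bibitem{GJM} B.~G\"artner, M.~Jaggi, and C.~Maria. An exponential lower bound
on the complexity of regularization paths. {\em J. Comput. Geom.}, 3:168--195, 2012.

\bibitem{GZ} P.~E. Gill and M.~Zhang. A projected-search interior-point method
for nonlinearly constrained optimization.
{\em Comput. Optim. Appl.}, 88:37--70, 2024.

\bibitem{HUU} M.~Heinkenschloss, M.~Ulbrich, and S.~Ulbrich. Superlinear and
quadratic convergence of affine-scaling interior-point Newton methods for
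problems with simple bounds without strict complementarity assumption.
{\em Math. Program.}, 86:615--635, 1999.

\bibitem{KMY} M.~Kojima, S.~Mizuno, and A.~Yoshise. A polynomial-time algorithm
for a class of linear complementarity problems.
{\em Math. Program.}, 44:1--26, 1989.

\bibitem{LS} Y.~T. Lee and A.~Sidford. Path finding methods for linear
programming. In {\em Proc. 55th IEEE FOCS}, 2014.

\bibitem{LST} C.-H. Liu, A.~Sidford, and T.-W. Tu. Near-optimal parallel
M-matrix scaling. arXiv:2610.22302, 2026.

\bibitem{Mad} A.~M\k{a}dry. Navigating central path with electrical flows: from
flows to matchings, and back. In {\em Proc. 54th IEEE FOCS}, 2013.

\bibitem{MY} J.~Mairal and B.~Yu. Complexity analysis of the Lasso
regularization path. arXiv:1205.0079, 2012.

\bibitem{MA} R.~D.~C. Monteiro and I.~Adler. Interior path following
primal-dual algorithms. Part II: Convex quadratic programming.
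{\em Math. Program.}, 44:43--66, 1989.

\bibitem{OW} M.~O'Neill and S.~J. Wright. A log-barrier Newton-CG method for
bound constrained optimization with complexity guarantees.
arXiv:1904.03563, 2019.

\bibitem{TY} M.~J. Todd and Y.~Ye. A lower bound on the number of iterations of
long-step primal-dual linear programming algorithms.
{\em Ann. Oper. Res.}, 62:233--252, 1996.

\bibitem{UU} M.~Ulbrich and S.~Ulbrich. Superlinear convergence of
affine-scaling interior-point Newton methods for infinite-dimensional nonlinear
problems with pointwise bounds. {\em SIAM J. Control Optim.}, 38:1938--1984, 2000.

\bibitem{Vla} A.~Vladu. Breaking the barrier of self-concordant barriers: faster
interior point methods for M-matrices. In {\em Proc. 57th ACM STOC}, 2025.
arXiv:2504.20619.

\bibitem{YW} E.~A. Y{\i}ld{\i}r{\i}m and S.~J. Wright. Warm-start strategies in
interior-point methods for linear programming.
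{\em SIAM J. Optim.}, 12:782--810, 2002.

\end{thebibliography}

\end{document}
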